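# Debiased Contrastive Learning without an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased contrastive loss of Chuang et al. estimates the contribution of true negatives from $N$ unlabeled and $M$ positive samples. Its guarantee for downstream classification contains an error of order $N^{-1/2}+\tau^+M^{-1/2}$, which no amount of training data removes. We show that the same algorithm has no such floor. In the original model with at least nine classes, and for all $N,M\ge1$, the excess $K$-way supervised loss is at most $(1+c_1/N)(1-c_0/K)$ times the excess debiased loss. With fewer classes, this holds once $N$ and $M$ exceed an absolute constant. For $N$ above a constant multiple of $K$, the inequality gives the optimal additive constant between the debiased loss and the loss of the mean classifier. The resulting generalization bound does not require $N\ge K-1$, and its statistical error does not grow with $N$ or $M$.

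## 1 Introduction

Contrastive methods learn a representation by pulling similar points together and pushing other points apart. Without labels, the points that are pushed away are drawn from the whole data distribution, so some of them share the class of the anchor. Chuang, Robinson, Lin, Torralba and Jegelka [5] correct for this. They subtract an average over $M$ positive samples from an average over $N$ unlabeled samples, and clip the difference from below.

Their main theorem [5, Theorem 5] concerns the minimizer $\hat f\in\mathcal F$ of this loss on $T$ training tuples. For $K$-way downstream tasks and $N\ge K-1$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$
L_{\rm Sup}(\hat f)\le L_{\rm Deb}^{N,M}(f)+O\left(\frac1{\tau^-\sqrt N}+\frac{\tau^+}{\tau^-\sqrt M}+\frac{\lambda_{N,M}\mathcal R_{\mathcal S}(\mathcal F)}T+B_N\sqrt{\frac{\log(1/\delta)}T}\right).\tag{1}
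$$

Here $\tau^+=1-\tau^-$ is the class probability, $\lambda_{N,M}\ge1$, $B_N$ grows like $\log N$, and $\mathcal R_{\mathcal S}$ is a Rademacher complexity on all $(N+M+2)T$ sampled points. The first two error terms persist as $T\to\infty$. The bound therefore leaves open whether the method reaches an optimal representation for any fixed $N$ and $M$.

We prove that it does. Both the supervised and the debiased loss are measured from their values at the regular simplex, and the finite-sample error then becomes *relative*. Our main bound is

$$
L_{\rm Sup}(\hat f)\le L^*_{\rm Sup}+\Big(1+\frac{c_1}N\Big)\Big(1-\frac{c_0}K\Big)\big(L^{N,M}_{\rm Deb}(f)-L^*_{\rm Deb}\big)+O\left(\frac{\overline{\mathcal R}_{\mathcal S}(\mathcal F)}T+\sqrt{\frac{\log(2/\delta)}T}\right),
$$

where $\overline{\mathcal R}_{\mathcal S}\le\mathcal R_{\mathcal S}$ is an average of complexities on only $T$ points.

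The contributions are as follows:

- We bound the excess supervised loss by the excess debiased loss, with no remainder and with a coefficient free of $M$ (Theorem 5).
- We prove a converse for every embedding, and show by examples that the form of the coefficient and the order of the temperature range cannot be improved (Proposition 6 and Section 4.1).
- We derive a generalization bound for the unchanged algorithm that implies (1), and a fast rate for finite function classes (Theorem 7).

## 2 Related Work

**Generalization of contrastive learning.** Arora et al. [1] introduced the latent class model and the mean classifier analysis behind (1). Ko et al. [7] extend (1) to a wider family of losses, with the same square-root errors. For losses without debiasing, Lei et al. [8] make the statistical error logarithmic in $N$. Li et al. [9] obtain the rate $O(1/N+1/\sqrt T)$, up to logarithms in $T$, when true negatives are available. Whiteley [14] shows that the InfoNCE risk is within $O(1/N)$ of its limit. The last two works exploit the averaging over negatives, as does our complexity estimate. Their $O(1/N)$ errors are additive, and so still leave a floor.

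**Contrastive and supervised losses.** Ash et al. [2] and Bao et al. [4] bound the supervised loss by the standard contrastive loss. With $C$ balanced classes and unit-norm features, the additive constant in [4] is $\log(C/N)+2\log\cosh1$. Thus an offset of order $-\log N$ already appears there, but a gap to the optimal supervised loss remains even as $N\to\infty$. Li et al. [9] prove a square-root calibration inequality between a limiting contrastive loss and a retrieval criterion. Robinson et al. [13] bound a nearest-neighbor error by the excess risk of a limiting objective with worst-case negatives.

**Neural collapse.** The simplex geometry was identified in supervised learning by Papyan et al. [12]. Awasthi et al. [3] prove that it minimizes the standard contrastive loss for every $N$; see also Jiang et al. [6]. This is the closest precedent for our choice of reference point. Those results concern exact minimizers of losses that are convex in the similarity scores. The debiased loss is not convex in the scores, and at low temperature the simplex need not minimize it (Section 4.1). To our knowledge, no excess-risk bound without a floor was known for this loss at finite $N$ and $M$.

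## 3 Setup and Error Floor in Debiased Contrastive Learning

We use the model of [5]. A labeling $h$ divides the data distribution $p$ into $C\ge2$ classes of equal probability. The distributions $p_x^+$ and $p_x^-$ are $p$ conditioned on the class of $x$ and on its complement. Put

$$
\tau=\tau^+=\frac1C,\qquad \theta=\frac{\tau^+}{\tau^-}=\frac1{C-1},\qquad \gamma=\frac1{\tau^-}=1+\theta .
$$

An embedding is a measurable map $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|^2=\beta$, where $\beta\ge1$ plays the role of the inverse temperature. The theory in [5] is stated for $\beta=1$. We write $s(x,x')=f(x)^\top f(x')$.

Throughout, $c,c_0,c_1,\dots$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are positive and depend only on $\beta$. They are absolute in the setting of [5]. The value of $c$ may change between occurrences.

A training tuple consists of $x\sim p$ and, independently given $x$, points $x^+,v_1,\dots,v_M\sim p_x^+$ and $u_1,\dots,u_N\sim p$. The debiased loss is $L^{N,M}_{\rm Deb}(f)=\mathbb E\,\ell_f$, where

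$$
\ell_f=\log\Big(1+N\max\{Z,e^{-\beta}\}\,e^{-s(x,x^+)}\Big),\qquad
Z=\frac\gamma N\sum_{i=1}^Ne^{s(x,u_i)}-\frac\theta M\sum_{i=1}^Me^{s(x,v_i)}.
$$

A downstream task $\mathcal T$ is a uniformly random set of $K$ classes, $2\le K\le C$. Let $\mu_k$ be the mean of $f$ on class $k$. With $k$ uniform in $\mathcal T$ and $x$ drawn from class $k$, the mean classifier has loss

$$
L^\mu_{\rm Sup}(f)=\mathbb E\log\Big(1+\sum_{k'\in\mathcal T\setminus\{k\}}e^{f(x)^\top(\mu_{k'}-\mu_k)}\Big).
$$

Using the best linear classifier for each task instead defines $L_{\rm Sup}(f)\le L^\mu_{\rm Sup}(f)$.

### 3.1 The Error Floor

Increasing $N$ does not cure the floor in (1). For $\beta=1$, every embedding has $L_{\rm Deb}^{N,M}\ge\log(1+Ne^{-2})$ and $L_{\rm Sup}\le\log K$. Hence (1) is trivial once $N\ge e^2(K-1)$, and faster rates for its error terms would not change this.

We therefore measure both losses from a reference point. Let $f_*$ send the classes to the vertices of a regular simplex in $\mathbb R^{C-1}$. Its scores are $\beta$ within a class and $-\theta\beta$ across classes. With $r=e^{-\gamma\beta}$ and $J\sim{\rm Bin}(N,\tau)$, its losses are

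$$
L^*_{\rm Sup}=\log(1+(K-1)r),\qquad
L^*_{\rm Deb}=\mathbb E\log\Big(1+\max\{\gamma J+\gamma(N-J)r-N\theta,\ Ne^{-2\beta}\}\Big).
$$

Define the excess losses

$$
\mathcal E_{\rm Sup}(f)=L^\mu_{\rm Sup}(f)-L^*_{\rm Sup},\qquad \mathcal E_{\rm Deb}(f)=L^{N,M}_{\rm Deb}(f)-L^*_{\rm Deb}.
$$

We assume neither $f_*\in\mathcal F$ nor $d\ge C-1$. The main results hold under any one of the following conditions:

- **(a)** $\beta=1$ and $C\ge9$;
- **(b)** $\beta\ge1$ and $C\ge1+e^{6\beta}$;
- **(c)** $\beta=1$, $C\le8$ and $\min\{N,M\}\ge n_0$, for a sufficiently large absolute constant $n_0$.

In the cases with $\beta=1$ that are left out, the error terms of (1) sum to at least $1/(7\sqrt{n_0})$ while $L_{\rm Sup}\le\log8$, so (1) holds trivially.

## 4 Calibration of the Debiased Contrastive Loss

We compare both excess losses with one quantity $D$ that does not involve $N$, $M$ or $K$. For $x\sim p$ and $x^-\sim p_x^-$, let $\bar\mu=\mathbb Ef(x)$ and

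$$
\alpha=\beta-f(x)^\top\mu_{h(x)},\qquad y=f(x)^\top\bar\mu,\qquad \xi=s(x,x^-)+\theta\beta,
$$

$$
\bar\xi=\mathbb E[\xi\mid x],\qquad \eta=\log\mathbb E[e^\xi\mid x],\qquad \nu=\eta-\bar\xi\ge0 .
$$

Then $\alpha\in[0,2\beta]$, and $\xi,\bar\xi,\eta$ lie in $\mathcal I=[-(1-\theta)\beta,\gamma\beta]$. Set

$$
A=\mathbb E\alpha=\beta-\mathbb E\|\mu_{h(x)}\|^2,\qquad B=\mathbb Ey=\|\bar\mu\|^2,\qquad D=\mathbb E[\alpha+\eta].
$$

Here $A$ is the within-class variance. The first lemma shows that $D$ controls the second moments of the deviations from the simplex, as well as their means.

**Lemma 1.** *For every embedding:*

1. *$\bar\xi=\gamma y+\theta\alpha$, $\ \mathbb Ey^2\le\beta B$, $\ \nu\asymp{\rm Var}(\xi\mid x)$, and $D=\gamma(A+B)+\mathbb E\nu$.*
2. *Each of $\alpha$, $\beta-s(x,x^+)$, $\xi$ and $\eta$ has mean in $[0,D]$ and second moment $O(D)$.*
3. *$\frac12e^{2\beta}\,\mathbb E\,{\rm Var}(e^{s(x,x^+)}\mid x)\le\Gamma A$, where $\Gamma=8$ if $\beta=1$ and $\Gamma=\beta e^{4\beta}/2$ otherwise.*

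On the supervised side, the excess loss is smaller than $D$ by a definite margin.

**Lemma 2.** *Under (a) or (b),*

$$
\mathcal E_{\rm Sup}(f)\le D-\Gamma\theta^2A-cD/K .
$$

*If $\beta=1$ and $C\le8$, then $\mathcal E_{\rm Sup}(f)\le(1-c)D$. If moreover $C=2$, then $\mathcal E_{\rm Sup}(f)\le3D/8$.*

The term $\Gamma\theta^2A$ of this margin pays for using a single positive sample, as the next lemma shows.

**Lemma 3.** *For all $\beta\ge1$ and $N,M\ge1$,*

$$
\mathcal E_{\rm Deb}(f)\ge
\begin{cases}
D-\Gamma\theta^2A/M-cD/N,& C\ge3,\\[2pt]
D/2-c\,(N^{-1/2}+M^{-1})D,& C=2.
\end{cases}
$$

Lemma 3 is uninformative for small $N$. That range needs a separate argument.

**Lemma 4.** *Under (a) or (b), $\mathcal E_{\rm Deb}(f)\gtrsim D$ for all $N,M\ge1$.*

Together these give the calibration inequality.

**Theorem 5.** *Assume (a), (b) or (c). For every embedding $f$ and every $2\le K\le C$,*

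$$
\mathcal E_{\rm Sup}(f)\le\kappa\,\mathcal E_{\rm Deb}(f),\qquad \kappa=\Big(1+\frac{c_1}N\Big)\Big(1-\frac{c_0}K\Big).\tag{2}
$$

*Moreover $\mathcal E_{\rm Deb}(f)\gtrsim D\ge0$. In particular, if $N\ge(c_1/c_0)K$, then*

$$
L^\mu_{\rm Sup}(f)\le L^{N,M}_{\rm Deb}(f)-(L^*_{\rm Deb}-L^*_{\rm Sup}).\tag{3}
$$

Equality holds in (3) at $f_*$, so its additive constant is optimal whenever $d\ge C-1$. Inequality (2) can also be reversed up to a constant factor, for each individual embedding.

**Proposition 6.** *For all $\beta\ge1$ and $2\le K\le C$, we have $\mathcal E_{\rm Sup}(f)\asymp D$. Under (a) or (b), also $\mathcal E_{\rm Deb}(f)\asymp D$ for all $N,M\ge1$.*

### 4.1 Discussion

**The coefficient:** Take $\beta=1$ and a constant embedding, whose losses are $\log K$ and $\log(1+N)$. As $C\to\infty$,

$$
\frac{\mathcal E_{\rm Sup}}{\mathcal E_{\rm Deb}}\longrightarrow\frac{1-\log\big(1+\frac{e-1}K\big)}{1-\log\big(1+\frac{e-1}{N+1}\big)}=\big(1+\Theta(1/N)\big)\big(1-\Theta(1/K)\big).
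$$

Both corrections in $\kappa$ therefore have the right order. The limit exceeds one when $N<K-1$, so the linear threshold for (3) is also of the right order.

**Few classes:** Let $\beta=1$, $N=1$ and $C\le5$. Then $\gamma r-\theta<e^{-2}$, so at $f_*$ the clip is active whenever $u_1$ is a true negative. Map the classes to unit vectors whose common inner product is slightly above $-\theta$. The debiased loss is unchanged, and $\mathcal E_{\rm Deb}=0<\mathcal E_{\rm Sup}$. Some restriction for small $C$ is thus necessary.

**Temperature:** Condition (b) allows $\beta$ up to order $\log C$, and this order is optimal. Let $M=1$, $C\ge3$ and $p$ be atomless. Modify $f_*$ by sending a fraction $\epsilon$ of each class to one vector orthogonal to the simplex. As $N\to\infty$, the quantity $L^{N,1}_{\rm Deb}-\log N$ tends to

$$
-\mathbb Es(x,x^+)+\mathbb E\log\max\Big\{\mathbb E[e^{s(x,x^-)}+\theta e^{s(x,x^+)}\mid x]-\theta e^{s(x,v_1)},\ e^{-\beta}\Big\}.
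$$

Put $Y=\theta e^{\theta\beta}(e^\beta-1)$. The derivative of this expression at $\epsilon=0$ is

$$
2\beta+(e^{\theta\beta}-1-Y)+\log(1+Y)+\theta\beta .
$$

The first term comes from $-\mathbb Es(x,x^+)$. The others come from the cases in which neither of $x,v_1$ is moved, only $v_1$ is moved, and only $x$ is moved.

If $\beta\ge2\log C$, then $Y\ge e^{\theta\beta}(e^{\beta/2}-1)$, and the derivative is negative for large $C$. For small $\epsilon$ and large $N$ we then have $\mathcal E_{\rm Deb}<0\le\mathcal E_{\rm Sup}$. More samples repair this: by Lemma 3 and Proposition 6, $\mathcal E_{\rm Sup}\lesssim\mathcal E_{\rm Deb}$ for every $C$ once $N$ and $M$ exceed a constant depending on $\beta$.

## 5 Generalization Implications for Classification Tasks

Let $\mathcal S$ consist of $T$ independent tuples, and let $\hat f$ minimize the average of $\ell_f$ on $\mathcal S$ over a class $\mathcal F$ of embeddings. View $\mathcal S$ as an array with $T$ rows and with columns $x,x^+,u_1,\dots,u_N,v_1,\dots,v_M$. For a column $z$ and independent uniform signs $\sigma_{jl}$, put

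$$
\mathcal R_z=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{j=1}^T\sum_{l=1}^d\sigma_{jl}f_l(z_j),\qquad
\overline{\mathcal R}_{\mathcal S}(\mathcal F)=\frac14\Big(\mathcal R_x+\mathcal R_{x^+}+\frac1N\sum_i\mathcal R_{u_i}+\frac1M\sum_i\mathcal R_{v_i}\Big).
$$

The complexity $\mathcal R_{\mathcal S}$ in (1) sums over all columns inside the supremum, so $\overline{\mathcal R}_{\mathcal S}\le\mathcal R_{\mathcal S}$ by Jensen's inequality. Each column is an i.i.d. sample from $p$, so $\mathbb E\overline{\mathcal R}_{\mathcal S}$ does not depend on $N$ or $M$.

**Theorem 7.** *Assume (a), (b) or (c), and let $2\le K\le C$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
L_{\rm Sup}(\hat f)\le L^\mu_{\rm Sup}(\hat f)\le L^*_{\rm Sup}+\kappa\big(L^{N,M}_{\rm Deb}(f)-L^*_{\rm Deb}\big)+O(\Delta),\qquad
\Delta=\frac{\overline{\mathcal R}_{\mathcal S}(\mathcal F)}T+\sqrt{\frac{\log(2/\delta)}T}.
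$$

*If $\mathcal F$ is finite, the same statement holds with $\Delta$ replaced by $\sqrt{\mathcal E_{\rm Deb}(f)\rho_T}+\rho_T$, where $\rho_T=\log(2|\mathcal F|/\delta)/T$.*

For example, suppose that (a) holds, $f_*\in\mathcal F$ and $\Delta\to0$. Then $L^\mu_{\rm Sup}(\hat f)$ converges to its minimum over all embeddings, even for $N=M=1$.

**Corollary 8.** *On the event of Theorem 7, every $f\in\mathcal F$ satisfies*

$$
L_{\rm Sup}(\hat f)\le L^{N,M}_{\rm Deb}(f)-\log\frac{1+Nr}{1+(K-1)r}+O\Big(\frac1N+\Delta\Big).\tag{4}
$$

*Under (a) or (b), also $\mathcal E_{\rm Sup}(\hat f)\lesssim\inf_{f\in\mathcal F}\mathcal E_{\rm Sup}(f)+\Delta$. For finite $\mathcal F$, this last bound holds with $\rho_T$ in place of $\Delta$.*

For $N\ge K-1$ the logarithm in (4) is nonnegative, so (4) implies (1). The term $1/N$ arises only from rewriting Theorem 7 in additive form.

## 6 Conclusion

Finite $N$ and $M$ create no error floor for debiased contrastive learning under the conditions above. They affect only the coefficient of the excess loss, and with at least nine classes one positive sample is enough. The analysis keeps the assumptions behind (1): balanced classes, a known class probability, and conditionally independent positives. It does not cover the implementation that reuses $x^+$ as $v_1$. We have not optimized the constants, nor determined exactly which small values of $N$ and $M$ are admissible when $C\le8$.

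## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

*Part 1.* We have $\mathbb E[f(x^-)\mid x]=\gamma\bar\mu-\theta\mu_{h(x)}$. This gives the formula for $\bar\xi$, and hence the one for $D$. Cauchy–Schwarz gives $y^2\le\beta B$. Finally, $\nu=\log\mathbb E[e^{\xi-\bar\xi}\mid x]$, and $e^z-1-z\asymp z^2$ for $|z|\le2\beta$. Therefore $\nu\asymp{\rm Var}(\xi\mid x)$.

*Part 2.* The four means are $A$, $A$, $\gamma B+\theta A$ and $\gamma B+\theta A+\mathbb E\nu$. The variables $\alpha$, $\beta-s(x,x^+)$ and $\nu$ are nonnegative and bounded, so their second moments are $O(D)$. By Part 1, $\mathbb E\bar\xi^2\lesssim D$. The claims for $\xi$ and $\eta$ follow from $\mathbb E\xi^2=\mathbb E\bar\xi^2+\mathbb E{\rm Var}(\xi\mid x)$ and $\eta=\bar\xi+\nu$.

*Part 3.* Let $\Lambda$ be a Lipschitz constant of $v\mapsto e^{f(x)^\top v}$ on the sphere of radius $\sqrt\beta$, for the Euclidean distance. A variance is half the mean squared difference of two independent copies, so

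$$
{\rm Var}(e^{s(x,x^+)}\mid x)\le\Lambda^2(\beta-\|\mu_{h(x)}\|^2).
$$

The choice $\Lambda^2=\beta e^{2\beta}$ is always valid and settles $\beta>1$.

For $\beta=1$, take two unit vectors at angles $a-b$ and $a+b$ from $f(x)$, with $0\le b\le\pi/2$. Their distance is at least $2\sin b$. Using $\sinh z\le ze^{z^2/6}$ and $\sin^2b\le2(1-\cos b)$, their values differ by

$$
2e^{\cos a\cos b}\sinh(\sin a\sin b)\le2\sin b\,\sin a\;e^{\cos a\cos b+(1-\cos b)/3}\le2\sin b\,\sin a\;e^{\max\{\cos a,\,1/3\}}.
$$

The maximum of $(1-t^2)e^{2t}$ on $[-1,1]$ is attained at $t=(\sqrt5-1)/2$ and is below $2.13$. Also $e^{2/3}<2.13$. We may thus take $\Lambda^2=2.13$, and $2.13\,e^2/2<8$. ∎

### A.2 Proof of Lemma 2

Put $w=\alpha+\eta$ and

$$
q_K=\frac{(K-1)r}{1+(K-1)r},\qquad \Psi_K(z)=-\log\big(q_K+(1-q_K)e^{-z}\big).
$$

As in [1, 5], apply Jensen's inequality to the random task given $x$, and then to each class mean. This gives $L^\mu_{\rm Sup}\le\mathbb E\log(1+(K-1)re^w)$, that is,

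$$
\mathcal E_{\rm Sup}\le\mathbb E\log(1-q_K+q_Ke^w)=D-\mathbb E\Psi_K(w).\tag{5}
$$

**Reduction to $K=C$.** Write $q=q_C=r/(r+\theta)$, $\Psi=\Psi_C$ and $P=\mathbb E\Psi(w)/(1-q)$. The function $t\mapsto-\log(1-t(1-e^{-z}))$ is convex and vanishes at zero. Since $1-q_K\ge1-q$,

$$
\frac{\Psi_K(z)}{1-q_K}\ge\frac{\Psi(z)}{1-q}\ge1-e^{-z}.\tag{6}
$$

We will prove that $P\gtrsim D$ in all cases of the lemma, and that under (a) or (b)

$$
(1-q)P\ge1.03\,\Gamma\theta^2A.\tag{7}
$$

By (6), $\mathbb E\Psi_K(w)\ge(1-q_K)P\ge\max\{1-q,1/K\}P$. For $C\le8$ this is $\gtrsim D$. Under (a) or (b), it is at least

$$
\frac{(1-q)P+0.03\,P/K}{1.03}\ge\Gamma\theta^2A+\frac{cD}K .
$$

In view of (5), these two claims prove the lemma, apart from the constant $3/8$, which is obtained below.

**The case $\beta=1$.** Let $W=\alpha+y=1-f(x)^\top(\mu_{h(x)}-\bar\mu)$ and $U=A+B$. Then $\mathbb EW=U$ and

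$$
\mathbb E(1-W)^2\le\mathbb E\|\mu_{h(x)}-\bar\mu\|^2=1-U,\qquad\text{so}\qquad \mathbb EW^2\le U .
$$

Also $w=\gamma W+\nu\le4$ and $\gamma W=\alpha+\bar\xi\ge-1$. We have $\Psi(0)=0$ and

$$
\Psi'(z)=\frac{1-q}{1-q+qe^z},\qquad -\Psi''(z)=\frac{q(1-q)e^z}{(1-q+qe^z)^2}\le\frac14 .
$$

In particular,

$$
\Psi(w)\ge\Psi(\gamma W)+(1-q)e^{-4}\nu.\tag{8}
$$

Suppose first that $C\le8$. Then $q\le7/(7+e)<0.73$ and $\gamma\le2$. Taylor's theorem gives

$$
\mathbb E\Psi(\gamma W)\ge\gamma(1-q-\gamma/8)U\ge0.02\,U .
$$

With (8), this yields $P\gtrsim D$. If $C=2$, the mean classifier has loss exactly $\mathbb E\log(1+re^{2W})$, and $q=1/(1+e^2)<1/8$. Hence

$$
\mathcal E_{\rm Sup}=\mathbb E[2W-\Psi(2W)]\le(2q+\tfrac12)U\le\tfrac34U\le\tfrac38D .
$$

Now suppose that $C\ge9$, so that $q=1/(1+\theta e^\gamma)>1/2$. Then $-\Psi''(z)\le q(1-q)\max\{1,e^{-z}\}$. Integrating twice gives

$$
\Psi(z)\ge(1-q)\big(z-(e-2)qz^2\big)\qquad(z\ge-1).
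$$

Therefore $P\ge bU+e^{-4}\mathbb E\nu$, where $b=\gamma(1-(e-2)q\gamma)$. Since $q\gamma\le1$, we have $b\ge3-e$, and so $P\gtrsim D$. For (7), compute

$$
\frac{(1-q)b}{\theta^2}=\frac{\gamma e^\gamma}{(1+\theta e^\gamma)^2}\cdot\Big(\frac{3-e}\theta+e^\gamma-e+2\Big).
$$

Both factors decrease in $\theta\in(0,1/8]$. Indeed, the first has logarithmic derivative $1/\gamma+1-2\gamma e^\gamma/(1+\theta e^\gamma)\le2-2e/1.39<0$. The second has derivative at most $-64(3-e)+e^{9/8}<0$. At $\theta=1/8$ the factors exceed $1.80$ and $4.61$. Their product exceeds $8.24=1.03\,\Gamma$, which proves (7).

**Case (b).** Here $\theta\le e^{-6\beta}$. The pair $(x,x^-)$ is exchangeable. For a bounded scalar or vector function $\phi$ with class means $\phi_k$,

$$
\mathbb E\,\phi(x)^\top\phi(x^-)=\gamma\|\mathbb E\phi\|^2-\theta\,\mathbb E\|\phi_{h(x)}\|^2.\tag{9}
$$

Let $\omega=e^{-\eta(x)}$ and $\omega'=e^{-\eta(x^-)}$, both in $[r,e^\beta]$. Let $m=\mathbb E\omega$ and $V={\rm Var}\,\omega$, and let $V_0\le V$ be the variance of the class means of $\omega$. Apply (9) to $\omega$ and to $\omega f$, using $\|(\omega f)_k\|^2\le\beta\omega_k^2$. We obtain

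$$
\mathbb E\omega\omega'=m^2-\theta V_0,\qquad \tfrac12\mathbb E(\omega-\omega')^2\ge V,\qquad \mathbb E[\omega\omega'\xi]\ge\|\mathbb E\omega f\|^2-\theta\gamma\beta V_0 .
$$

Since $\mathbb E[e^\xi\mid x]=1/\omega$, exchangeability gives

$$
m=\mathbb E[e^\xi\omega^2]=\mathbb E[e^\xi\omega\omega']+\tfrac12\mathbb E[e^\xi(\omega-\omega')^2].
$$

Use $e^\xi\ge1+\xi+c\xi^2$ in the first term and $e^\xi\ge e^{-\beta}$ in the second. Then

$$
m-m^2\ge\|\mathbb E\omega f\|^2+c\,\mathbb E\xi^2+\big(e^{-\beta}-\theta(1+\gamma\beta)\big)V .
$$

The coefficient of $V$ is at least $e^{-\beta}/2$. Moreover $m\|\bar\mu\|\le\|\mathbb E\omega f\|+\sqrt{\beta V}$ and $\mathbb E\nu\lesssim\mathbb E\xi^2$. It follows that $1-m\gtrsim B+\mathbb E\nu$.

On $[0,2\beta]$ we have $1-e^{-\alpha}\ge\alpha/(3\beta)$. By (6),

$$
P\ge1-m+\mathbb E[\omega(1-e^{-\alpha})]\ge1-m+\frac{rA}{3\beta}\gtrsim D .
$$

Finally, $1-q=\theta/(r+\theta)\ge\theta/(2r)$ and $6\beta^2\le e^{2\beta}$. Hence

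$$
(1-q)P\ge\frac{\theta A}{6\beta}\ge\beta e^{4\beta}\theta^2A\ge2\Gamma\theta^2A ,
$$

which proves (7). ∎

### A.3 Proof of Lemma 3

Write $\ell_f=\Phi(Z,\beta-s(x,x^+))$, where

$$
\Phi(z,a)=\log\big(1+N\max\{z,e^{-\beta}\}e^{a-\beta}\big).
$$

This function is nondecreasing and Lipschitz in both arguments, uniformly in $N$, and it is convex in $a$. In $z$, it is constant to the left of $e^{-\beta}$, its slope jumps upward there, and its second derivative is at least $-e^{2\beta}$ to the right. Thus

$$
z\mapsto\Phi(z,a)+\tfrac12e^{2\beta}z^2\quad\text{is convex on }\mathbb R.\tag{10}
$$

**Step 1: conditioning on collisions.** Let $I=\{i:h(u_i)=h(x)\}$ and $J=|I|$. As the classes are balanced, $I$ is independent of $x$. The variable $\varepsilon=\gamma J/N-\theta\in[-\theta,1]$ has mean zero and variance $\theta/N$.

Put $\alpha'=\beta-\log\mathbb E[e^{s(x,x^+)}\mid x]$, which lies in $[0,\alpha]$, and put $\zeta=(\alpha,\alpha',\eta)$. Then

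$$
\mathbb E[Z\mid x,I]=z_\varepsilon(\zeta):=(1-\varepsilon)e^{\eta-\theta\beta}+\varepsilon e^{\beta-\alpha'}.
$$

With $\sigma_\pm^2={\rm Var}(e^{s(x,x^\pm)}\mid x)$, conditional independence gives

$$
{\rm Var}(Z\mid x,I)\le\frac{\gamma^2}N(\sigma_+^2+\sigma_-^2)+\frac{\theta^2}M\sigma_+^2 .
$$

We have $\sigma_-^2\lesssim{\rm Var}(\xi\mid x)$. Apply Jensen's inequality to $x^+$, then apply it to $Z$ using (10). By Lemma 1,

$$
\mathcal E_{\rm Deb}\ge\mathbb E\,X(\varepsilon)-\frac{\Gamma\theta^2A}M-\frac{cD}N,\qquad
X(\varepsilon):=\mathbb E_x\,\Phi(z_\varepsilon(\zeta),\alpha)-\Phi(z_\varepsilon(0),0).\tag{11}
$$

Here we used $L^*_{\rm Deb}=\mathbb E\,\Phi(z_\varepsilon(0),0)$.

**Step 2: a bound for every $\varepsilon$.** The vector $\zeta$ lies in the box $[0,2\beta]^2\times\mathcal I$, which contains the origin. By Lemma 1, $\|\mathbb E\zeta\|+\mathbb E\|\zeta\|^2\lesssim D$. Taylor's theorem therefore gives

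$$
|\mathbb Eg(\zeta)|\lesssim D\tag{12}
$$

for every function $g$ on the box with $g(0)=0$ and with first and second derivatives of size $O(1)$.

Take $g=z_\varepsilon(\cdot)-z_\varepsilon(0)$. By monotonicity in $a$ and (10), there is $b_\varepsilon\in[0,e^\beta]$, independent of $x$, such that

$$
\Phi(z_\varepsilon(\zeta),\alpha)-\Phi(z_\varepsilon(0),0)\ge b_\varepsilon g(\zeta)-\tfrac12e^{2\beta}g(\zeta)^2 .
$$

Applying (12) to $g$ and $g^2$ shows that $X(\varepsilon)\ge-cD$ for all $\varepsilon$.

**Step 3: small $\varepsilon$.** Let $C\ge3$ and $|\varepsilon|\le\varepsilon_0:=e^{-2\beta}/2$. Then $z_\varepsilon\ge e^{-\beta}/2$ on the box. Also $z_\varepsilon(0)\ge e^{-\beta/2}-e^{-\beta}/2\ge e^{-\beta}$, so the clip is inactive at the origin. Dropping the clip elsewhere only lowers the loss. Hence $X(\varepsilon)\ge Q(\varepsilon,1/N)$, where

$$
Q(\varepsilon,t)=\mathbb E_x\log\frac{t+z_\varepsilon(\zeta)e^{\alpha-\beta}}{t+z_\varepsilon(0)e^{-\beta}},\qquad |\varepsilon|\le\varepsilon_0,\quad 0\le t\le1 .
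$$

The integrand has bounded derivatives up to order four in $(\zeta,\varepsilon,t)$, uniformly in $\theta$. It vanishes at $\zeta=0$ for all $(\varepsilon,t)$, and so do its derivatives in $(\varepsilon,t)$. By (12), the first and second derivatives of $Q$ are $O(D)$. Since $Q(0,0)=D$,

$$
X(\varepsilon)\ge D+b\varepsilon-cD(\varepsilon^2+1/N),\qquad b=\partial_\varepsilon Q(0,0)=O(D).\tag{13}
$$

By Step 2, increasing $c$ makes (13) valid for $|\varepsilon|>\varepsilon_0$ as well. Taking expectations gives $\mathbb EX(\varepsilon)\ge D-cD/N$, and (11) proves the claim for $C\ge3$.

**Step 4: two classes.** If $C=2$, then $z_\varepsilon(0)\ge e^{-\beta}$ exactly when $\varepsilon\ge0$. For these $\varepsilon$, the proof of (13) is unchanged. For $\varepsilon<0$, the value $\Phi(z_\varepsilon(0),0)$ is the least possible loss, so $X(\varepsilon)\ge0$. Now $\Pr(\varepsilon\ge0)\ge1/2$ and $\mathbb E|\varepsilon|\le N^{-1/2}$. Thus $\mathbb EX(\varepsilon)\ge D/2-cD/\sqrt N$, and (11) finishes the proof. ∎

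### A.4 Proof of Lemma 4

Under (a) or (b), $\theta\le1/8$ and

$$
\varrho:=\theta e^{2\beta}\le e^2/8<0.93,\qquad r-\theta\ge(e^{7/8}-\varrho)e^{-2\beta}\ge1.4\,e^{-2\beta}.\tag{14}
$$

The second inequality shows that the clip is never active at $f_*$.

**Step 1: eliminating $M$.** Replace each $s(x,v_i)$ by its upper bound $\beta$ and drop the clip. With $s^+=s(x,x^+)$ and $s_i=s(x,u_i)$,

$$
\ell_f\ge\log\Big(1+\gamma e^{-s^+}\sum_{i=1}^N(e^{s_i}-\tau e^\beta)\Big),
$$

with equality at $f_*$. By (14), each summand is positive, so the right side is convex in $s^+$. As a function of $s_i$, it equals $\log(R+e^{s_i})$ plus a constant, where

$$
R=(1-\tau)e^{s^+}-\tau e^\beta+\sum_{j\ne i}(e^{s_j}-\tau e^\beta)\in\big[N(1-\tau)(1-\varrho)e^{-\beta},\ Ne^\beta\big].
$$

Its second derivative in $s_i$ is therefore $\gtrsim1/N$ whenever all scores lie in $[-\beta,\beta]$.

Given $x$ and the collision set $I$, the scores are independent. Replace them by their conditional means, one at a time. No replacement increases the expectation, and each $i\notin I$ lowers it by $\gtrsim{\rm Var}(\xi\mid x)/N$. Since $\mathbb E(N-J)\ge N/2$,

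$$
L^{N,M}_{\rm Deb}(f)\ge\mathbb EF(\alpha,\bar\xi)+c\,\mathbb E\nu,\tag{15}
$$

where, for $a\in[0,2\beta]$ and $z\in\mathcal I$,

$$
F(a,z)=\mathbb E_J\log(1+G),\qquad G=\gamma J+\gamma(N-J)re^{a+z}-N\theta e^a .
$$

On this domain $re^z\ge e^{-2\beta}$ and $0<G\lesssim N$. Also $F(0,0)=L^*_{\rm Deb}$.

**Step 2: growth in $a$.** We have $\partial_aF=\mathbb E_J[(G-\gamma J)/(1+G)]$.

If $re^{a+z}\le1$, both $G-\gamma J$ and $1/(1+G)$ are nonincreasing in $J$, so they have nonnegative covariance. Since

$$
\mathbb E_J[G-\gamma J]=Ne^a(re^z-\theta)\ge Ne^{-2\beta}(1-\varrho),
$$

we get $\partial_aF\gtrsim1$. If $re^{a+z}>1$, then $G\ge N(\gamma-\varrho)$, and

$$
\partial_aF=1-\mathbb E_J\frac{1+\gamma J}{1+G}\ge1-\frac{1+N\theta}{1+N(\gamma-\varrho)}=\frac{N(1-\varrho)}{1+N(\gamma-\varrho)}\gtrsim1 .
$$

Consequently

$$
\mathbb EF(\alpha,\bar\xi)\ge\mathbb EF(0,\bar\xi)+cA.\tag{16}
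$$

**Step 3: growth in $z$.** Let $G_0\in[N(\gamma r-\theta),N]$ be the value of $G$ at $a=z=0$. Put $\pi_J=\gamma(N-J)r/(1+G_0)$ and $\lambda=\tau/r$. Then $0\le\pi_J\le1/(1-\lambda)$ and $\mathbb E\pi_J\ge r/2$. By concavity in $\pi_J$,

$$
F(0,z)-F(0,0)=\mathbb E_J\log\big(1+\pi_J(e^z-1)\big)\ge(\mathbb E\pi_J)\,H(z),\qquad
H(z)=(1-\lambda)\log\frac{e^z-\lambda}{1-\lambda}.\tag{17}
$$

The function $H$ is well defined and increasing on $\mathcal I$, because $\lambda e^{-z}\le\tau e^{2\beta}<1$. We claim that

$$
H(z)\ge z-\frac{3z^2}{4\beta}\qquad(z\in\mathcal I).\tag{18}
$$

As $H(0)=0$ and $H'(0)=1$, Taylor's formula gives

$$
\frac{z-H(z)}{z^2}=\int_0^1(1-t)\,\frac{(1-\lambda)\lambda e^{-tz}}{(1-\lambda e^{-tz})^2}\,dt .
$$

Under (b), $\lambda e^{-tz}\le e^{-4\beta}$, so the integral is at most $e^{-4\beta}\le3/(4\beta)$.

Under (a), the integral is largest at $z=\theta-1$. There $\lambda e^{-tz}=\tau e^{1+t+(1-t)\theta}$, which increases with $\tau$. The product $\tau(1-\lambda)$ also increases on $(0,1/9]$, since its derivative is $1-\lambda(2+\tau\gamma^2)>1-0.35\cdot2.15>0$. The integral is therefore largest at $\tau=1/9$ and $z=-7/8$. At that point $\lambda=0.34224\ldots$ and $H(z)=-1.431\ldots$, so the integral is below $0.73$. This proves (18).

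Let $z_0=\max\{\gamma y,-(1-\theta)\beta\}$. Then $z_0\in\mathcal I$, $z_0\le\bar\xi$ and $z_0^2\le\gamma^2y^2$. By (18) and Lemma 1,

$$
\mathbb EH(\bar\xi)\ge\mathbb EH(z_0)\ge\gamma B-\frac{3\gamma^2}{4\beta}\mathbb Ey^2\ge\gamma\Big(1-\frac{3\gamma}4\Big)B\ge\frac5{32}B .
$$

Combining this with (15)–(17) gives $\mathcal E_{\rm Deb}\gtrsim A+B+\mathbb E\nu\gtrsim D$. ∎

### A.5 Proof of Theorem 5

Assume (a) or (b), and put $D'=D-\Gamma\theta^2A$. Since $\Gamma\theta^2\le1/8$, we have $7D/8\le D'\le D$. Lemma 2 gives $\mathcal E_{\rm Sup}\le(1-c_0/K)D'$ for some $c_0\le1$. Lemmas 3 and 4 give, for every $M\ge1$,

$$
\mathcal E_{\rm Deb}\ge\max\{1-c_2/N,\ c_3\}\,D'\ge\frac{D'}{1+c_1/N}.
$$

For the last step, take $c_3\le1$ and $c_1=2c_2/c_3$, and treat $N\ge2c_2$ and $N<2c_2$ separately. This proves (2).

Assume (c). If $3\le C\le8$, Lemma 2 gives $\mathcal E_{\rm Sup}\le(1-c_4)D$ for some $c_4\le1$. For $n_0$ large, Lemma 3 gives $\mathcal E_{\rm Deb}\ge(1-c_4/2)D$. If $C=2$, the corresponding bounds are $3D/8$ and $7D/16$. In both cases $\mathcal E_{\rm Sup}\le(1-c_0)\mathcal E_{\rm Deb}$ after decreasing $c_0$, and (2) follows.

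In every case we have shown that $\mathcal E_{\rm Deb}\gtrsim D$. Finally, $\kappa\le1$ when $c_1/N\le c_0/K$, which gives (3). ∎

### A.6 Proof of Proposition 6

**Supervised upper bound.** The second derivative of $z\mapsto\log(1-q_K+q_Ke^z)$ is at most $1/4$. By (5) and Lemma 1, $\mathcal E_{\rm Sup}\le q_KD+\mathbb Ew^2/8\lesssim D$.

**Supervised lower bound.** Fix $x$. For $k\ne h(x)$, put $t_k=f(x)^\top\mu_k-(\bar\xi-\theta\beta)$. These numbers have average zero; let $\sigma^2(x)$ be their mean square. If the other classes of the task are $k_1,\dots,k_{K-1}$, the loss at $x$ is

$$
\log\Big(1+re^{\alpha+\bar\xi}\sum_ie^{t_{k_i}}\Big).
$$

Expand this function around $t=0$. The linear term has mean zero over the task. The Hessian form is the variance of $(0,t_{k_1},\dots,t_{k_{K-1}})$ under softmax weights, and these weights are at least $e^{-2\beta}/K$ along the segment. It is therefore at least $e^{-2\beta}$ times the variance under uniform weights.

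The classes are sampled without replacement, so the $t_{k_i}$ are nonpositively correlated. The expected uniform variance is thus at least

$$
\Big(\frac{K-1}K-\frac{K-1}{K^2}\Big)\sigma^2(x)\ge\frac{\sigma^2(x)}4 .
$$

By convexity, the value at $t=0$ is at least $L^*_{\rm Sup}+q_K(\alpha+\bar\xi)$, and $q_K\ge r/2$. Taking expectations gives $\mathcal E_{\rm Sup}\gtrsim A+B+\mathbb E\sigma^2(x)$. The law of total variance gives $\mathbb E{\rm Var}(\xi\mid x)\le\mathbb E\sigma^2(x)+\beta A$. Hence $\mathcal E_{\rm Sup}\gtrsim D$.

**Debiased loss.** The lower bound is Lemma 4. For the upper bound, let $Z_*$ be the value of $Z$ at $f_*$ on the same tuple, which depends only on $I$. Let $a=\beta-s(x,x^+)$. By Lemma 1, each of $e^\xi-1$ and $e^{s(x,x^+)}-e^\beta$ has mean and second moment of size $O(D)$. The difference $Z-Z_*$ is a linear combination of such variables, with coefficients of total absolute value $O(1)$. Thus, for all $\beta$, $C$ and $I$,

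$$
\big|\mathbb E[Z-Z_*\mid I]\big|+\mathbb E\big[a+a^2+(Z-Z_*)^2\mid I\big]\lesssim D.\tag{19}
$$

Under (a) or (b), inequality (14) gives $Z_*\ge1.4\,e^{-\beta}$. On $z\ge e^{-\beta}$, the first and second derivatives of $\Phi$ are bounded uniformly in $N$. Hence

$$
\Phi(Z,a)\le\Phi(Z_*,0)+\nabla\Phi(Z_*,0)^\top(Z-Z_*,a)+c\big((Z-Z_*)^2+a^2\big).
$$

For $Z\ge e^{-\beta}$ this is Taylor's theorem. For $Z<e^{-\beta}$ it follows from the Lipschitz property, since then $|Z-Z_*|\ge0.4\,e^{-\beta}$. Taking expectations and using (19) gives $\mathcal E_{\rm Deb}\lesssim D$. ∎

### A.7 Proof of Theorem 7

For a real function class $\mathcal G$ on the tuples, let ${\rm Rad}(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{j=1}^T\sigma_jg(\mathcal S_j)$. This quantity is subadditive. We use three standard facts:

1. Composition with an $L$-Lipschitz real function multiplies ${\rm Rad}$ by at most $L$ [11].
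2. An $L$-Lipschitz real function of a vector-valued class, in the Euclidean norm, has complexity at most $\sqrt2L\,\mathbb E_\sigma\sup_g\sum_{j,l}\sigma_{jl}g_l(\mathcal S_j)$ [10].
3. If $\mathcal G$ takes values in an interval of length $b$, then with probability at least $1-\delta$ all empirical means are within $2\,{\rm Rad}(\mathcal G)/T+3b\sqrt{\log(4/\delta)/(2T)}$ of their expectations [11, Theorem 3.3, applied to $\pm\mathcal G$].

The loss $\ell_f$ is a $1$-Lipschitz function of $\log\max\{Z,e^{-\beta}\}-s(x,x^+)$, which lies in $[-2\beta,2\beta+\log2]$. Its range therefore has length $O(1)$. Fact 1 and subadditivity give

$$
{\rm Rad}(\ell_f)\le{\rm Rad}(s(x,x^+))+e^{2\beta}\Big(\frac\gamma N\sum_i{\rm Rad}(s(x,u_i))+\frac\theta M\sum_i{\rm Rad}(s(x,v_i))\Big),
$$

where each class is indexed by $f\in\mathcal F$. The inner product is $\sqrt{2\beta}$-Lipschitz on pairs of vectors of norm at most $\sqrt\beta$. By Fact 2, ${\rm Rad}(s(x,z))\le2\sqrt\beta(\mathcal R_x+\mathcal R_z)$ for each column $z$. Hence ${\rm Rad}(\ell_f)\lesssim\overline{\mathcal R}_{\mathcal S}(\mathcal F)$.

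By Fact 3 and the definition of $\hat f$, with probability at least $1-\delta$ we have $\mathcal E_{\rm Deb}(\hat f)\le\mathcal E_{\rm Deb}(f)+O(\Delta)$ for all $f\in\mathcal F$. Apply Theorem 5 to $\hat f$, noting that $\kappa\le1+c_1$.

Now let $\mathcal F$ be finite. The variables $\ell_f-\ell_{f_*}$ are bounded by $O(1)$ and have mean $\mathcal E_{\rm Deb}(f)$. By the Lipschitz property of $\Phi$, (19) and Theorem 5,

$$
\mathbb E(\ell_f-\ell_{f_*})^2\lesssim D\lesssim\mathcal E_{\rm Deb}(f).
$$

Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, each of their empirical means is within $O(\sqrt{\mathcal E_{\rm Deb}(f)\rho_T}+\rho_T)$ of its expectation. Since $\hat f$ minimizes these empirical means,

$$
\mathcal E_{\rm Deb}(\hat f)\le\mathcal E_{\rm Deb}(f)+O\Big(\sqrt{\mathcal E_{\rm Deb}(f)\rho_T}+\sqrt{\mathcal E_{\rm Deb}(\hat f)\rho_T}+\rho_T\Big).
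$$

This first implies $\mathcal E_{\rm Deb}(\hat f)\lesssim\mathcal E_{\rm Deb}(f)+\rho_T$. Substituting back removes the second square root. Theorem 5 completes the proof. ∎

### A.8 Proof of Corollary 8

The range of the loss has length $O(1)$, so $\kappa\,\mathcal E_{\rm Deb}(f)\le\mathcal E_{\rm Deb}(f)+O(1/N)$. The variable $Z_*=z_\varepsilon(0)$ has mean $e^{-\theta\beta}\ge e^{-\beta}$ and variance $O(\theta/N)$. By (10),

$$
L^*_{\rm Deb}\ge\Phi(e^{-\theta\beta},0)-O(\theta/N)=\log(1+Nr)-O(\theta/N).
$$

Substituting both estimates into Theorem 7 gives (4). The remaining claims follow from Theorem 7, the inequality $\mathcal E_{\rm Deb}(f)\lesssim\mathcal E_{\rm Sup}(f)$ of Proposition 6, and $2\sqrt{ab}\le a+b$. ∎
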